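# Dimension-free primal-dual stability and pivot bounds for randomly perturbed linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear programs in symmetric form with $m$ constraints, $n$ variables and an arbitrary matrix with entries in $[-1,1]$. The right-hand side and the cost, but not the matrix, are perturbed by independent Laplace noise of scale $\sigma$. Let $R\ge\sigma$ and $K=R/\sigma$. We prove three bounds, restricted to the event that there is an optimal primal-dual pair of $\ell_1$-norm at most $R$. The optimal pair has $O(K^2)$ nonzero components in expectation, and this order is sharp. For $R\ge1$, except with probability $\delta$, the optimal basis survives all entrywise perturbations of all the data up to a size of order $\delta^2K^{-8}$. Dantzig's self-dual simplex method finds this basis exactly in $O(K^4)$ expected pivots. None of these bounds involves $m$ or $n$. The first and the third extend to monotone linear complementarity problems and Lemke's method, and Gaussian noise only multiplies $K$ by $O(\sqrt{\log(m+n)})$. As a consequence, a randomized simplex method finds an $\varepsilon$-equilibrium of any matrix game with payoffs in $[-1,1]$ in $O(\varepsilon^{-4}\log^4(m+n))$ expected pivots.

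**Keywords** linear programming · stability · simplex method · smoothed analysis · linear complementarity

## 1 Introduction

Consider a linear programming (LP) problem in symmetric form, together with its dual:

$$
\begin{aligned}
P:\ &\text{Min } c'x &\qquad D:\ &\text{Max } b'\lambda\\
&\text{s.t. } Ax\ge b,\ x\ge0, & &\text{s.t. } A'\lambda\le c,\ \lambda\ge0.
\end{aligned}\tag{1}
$$

We represent the pair by $\pi=(A,b,c)$, where $A\in[-1,1]^{m\times n}$, and we put $N:=m+n$. The distance between two triples is the largest difference between corresponding coefficients.

Goberna and Todorov [13] call a triple *primal-dual stable* if small perturbations in this metric do not alter its duality state, that is, the classification of $P$ and $D$ as inconsistent, bounded or unbounded. Working with free variables, they characterized the stable triples and proved that these form an open dense set. Their result holds for any number of constraints, and even for a compact infinite set of them. This suggests a quantitative question. Is a typical program stable by a margin that does not depend on its size? One would like such a margin for the optimal basis, which is what the simplex method computes, and not only for the duality state.

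The quantitative results known to us depend polynomially on the dimension. The distance to a change of consistency is studied in [19] and [7], and it is estimated under random perturbations in [11]. Random perturbations of the matrix give polynomial bounds on the degeneracy and conditioning of the optimal basis, both in LP [21] and in matrix games [3]. Stability radii for random costs over 0/1 polytopes are treated in [12].

The situation is similar for the simplex method. Average-case analyses of the self-dual method go back to [20] and [1]. Smoothed analysis [22], [9] perturbs the whole matrix, and the best bound we know in that model is $O(\sigma^{-1/2}n^{11/4}\log^{7/4}m)$ pivots [5]. The analyses in [15] and [4] leave the matrix unperturbed, as we do. Their bounds are polynomial in $n$ and in a geometric parameter of the feasible set.

Our main objective is to show that the dimension can be removed altogether once solutions are measured in the $\ell_1$-norm. Let $A$ and the nominal $b,c$ be arbitrary, and add independent Laplace noise of scale $\sigma$ to $b$ and $c$. Fix $R\ge\sigma$, put $K:=R/\sigma$, and let $\mathcal E$ be the event that some optimal pair satisfies $\|x\|_1+\|\lambda\|_1\le R$. With expectations restricted to $\mathcal E$ (not conditioned on it), we prove the following.

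- The optimal pair has $O(K^2)$ nonzero components in expectation (Theorem 1). This order is attained (Proposition 1).
- The probability that $\mathcal E$ occurs and the optimal basis has stability radius below a constant times $\delta^2\frac{R}{1+R}K^{-8}$ is at most $\delta$ (Theorem 2). This radius refers to perturbations of all of $A$, $b$ and $c$.
- The self-dual simplex method makes $O(K^4)$ pivots and $O(NK^6)$ arithmetic operations in expectation (Theorem 3).

For fixed $K$ and $m=n$, the perturbed program is thus solved exactly while reading a vanishing fraction of its matrix. Theorems 1 and 3 hold for all monotone linear complementarity problems with entries in $[-1,1]$, and so they cover convex quadratic programming.

The norm bound $R$ is essential, and our estimates do not supersede those above when $K$ is large compared with the dimension. However, $R$ is an absolute constant for every matrix game. For data in $[-1,1]$, it is also controlled by the radius of primal-dual stability. Sparse *approximate* equilibria of games have long been known [2], [17], and multiplicative weights find them in sublinear time [14], with a better dependence on the accuracy than ours. What is new here is that the *exact* solution of the perturbed problem is sparse and stable, and that the simplex method reaches it in a number of pivots independent of the dimension.

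Our first tool is a change of variables that is injective because solutions depend monotonically on the data. It is related to the arguments of Tsirelson [23] and Vitale [24] on Gaussian projections and intrinsic volumes, although here no objective is strongly convex. Our estimates of small slacks are in the spirit of the isolation arguments in [6]. Log-Lipschitz densities and their comparison with Gaussian ones come from [9]. The pivot bound rests on a further observation: the probability of a given pivot is controlled by the geometric mean of two adjacent principal minors.

Section 2 sets up the notation and the change of variables. Sections 3, 4 and 5 deal with the size of the optimal basis, its stability and the number of pivots. Section 6 applies the results to unperturbed problems, including the continuous semi-infinite programs of [13].

## 2 Preliminaries

We write $\mathbf 1$ for the vector of ones, $e_u$ for the $u$th unit vector, and $\|\cdot\|$ for the Euclidean and the spectral norms. Subscripts that are index sets denote subvectors and submatrices, and $M_F:=M_{FF}$. The empty matrix is nonsingular, with determinant 1. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line, and $C_j$ depends only on $j$.

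Given an $N\times N$ matrix $M$ and $q\in\mathbb R^N$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for $z$ such that

$$z\ge0,\qquad w:=q+Mz\ge0,\qquad w'z=0.$$

We call $w$ the *slack* of $z$. The optimal pairs of (1) are the solutions $z=(x,\lambda)$ corresponding to

$$q=\begin{pmatrix}c\\-b\end{pmatrix},\qquad M=\begin{pmatrix}0&-A'\\A&0\end{pmatrix}.\tag{2}$$

A matrix $M$ is *monotone* if $y'My\ge0$ for all $y$. Skew-symmetric matrices, such as the one in (2), are monotone. Principal submatrices and inverses of monotone matrices are monotone, and a nonsingular monotone matrix has positive determinant. If $M$ is monotone and some $z\ge0$ satisfies $q+Mz\ge0$, then $\mathrm{LCP}(q,M)$ has a solution [8, Theorem 3.1.2].

Let $M$ be monotone, and let $z$ and $\tilde z$ solve the problems with data $q$ and $\tilde q$. Then

$$(q-\tilde q)'(z-\tilde z)\le(w-\tilde w)'(z-\tilde z)=-w'\tilde z-\tilde w'z\le0.\tag{3}$$

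For each $F$ with $M_F$ nonsingular, put $z_F:=-M_F^{-1}q_F$ and $z_u:=0$ for $u\notin F$. The *cell* $\Omega_F$ is the open set of those $q$ for which $z_F>0$ and $w_u>0$ for all $u\notin F$.

**Lemma 1** *Let $M$ be monotone. If $q\in\Omega_F$, then the above $z$ is the only solution of $\mathrm{LCP}(q,M)$, so that distinct cells are disjoint. Almost every $q$ for which there is a solution belongs to a cell.*

*Proof* If $\tilde z$ is another solution, (3) gives $w'\tilde z=\tilde w'z=0$. Hence $\tilde z$ vanishes off $F$ and $\tilde w$ vanishes on $F$, which forces $\tilde z=z$.

Now let $z$ be any solution, with support $F$. Then $q_F$ lies in the range of $M_F$, which confines $q$ to a hyperplane if $M_F$ is singular. If $M_F$ is nonsingular, each equation $w_u=0$ with $u\notin F$ also defines a hyperplane. ∎

Thus the solution $z=z(q)$ and its support $F=F(q)$ are well defined at almost every solvable $q$. In case (2), $F$ selects a nonsingular square submatrix of $A$, which describes the optimal basis.

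We call a probability density $p>0$ on $\mathbb R^N$ *$\sigma$-regular* if

$$p(q)\le\exp\left(\|q-\tilde q\|_1/\sigma\right)p(\tilde q)\qquad\text{for all }q,\tilde q.$$

In particular, $p(q)\le3p(\tilde q)$ whenever $\|q-\tilde q\|_1\le\sigma$.

**Lemma 2** *Let $N\ge2$ and $q=q^0+g$, where $q^0$ is fixed and the components of $g$ are independent.*

*(i) If each $g_u$ has the Laplace density $(2\sigma)^{-1}\exp(-|y|/\sigma)$, then the density of $q$ is $\sigma$-regular.*

*(ii) If each $g_u$ is Laplace of scale $\sigma=\varepsilon/\log(2N)$, conditioned on $|g_u|\le\varepsilon$, then the density of $q$ is at most twice a $\sigma$-regular density.*

*(iii) If each $g_u$ is centered Gaussian with standard deviation $\varsigma$, then the density of $q$ is at most three times a $\sigma$-regular density, with $\sigma=\varsigma/\sqrt{2\log N}$.*

*Proof* Statement (i) is clear. In (ii), the conditioning event has probability at least $1/2$.

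For (iii), take $\varsigma=1$ and $r:=\sqrt{2\log N}\ge1$. Let $f(y):=y^2/2$ for $|y|\le r$, and $f(y):=r|y|-r^2/2$ otherwise. Then $f$ is $r$-Lipschitz, $f(y)\le y^2/2$, and $\int\exp(-f)\le\sqrt{2\pi}\,(1+1/N)$. The product density proportional to $\exp(-\sum_uf(g_u))$ is $(1/r)$-regular, and the Gaussian density is at most $(1+1/N)^N\le3$ times it. ∎

Our theorems give upper bounds for probabilities and for expectations of nonnegative functions of $q$. They therefore extend to cases (ii) and (iii), with the bounds multiplied by 2 and 3.

**Lemma 3** *Let $M$ be monotone and let $p$ be $\sigma$-regular. Let $\psi:\mathbb R_+\to\mathbb R_+$ be continuous, nondecreasing and piecewise linear, with $\psi(0)=0$. On the union of the cells define*

$$\Psi(q):=q-(\psi(z_u))_{u=1}^N,\qquad L:=\Delta^{1/2}M_F^{-1}\Delta^{1/2},$$

*where $\Delta$ is the diagonal matrix of the slopes of $\psi$ at the points $z_u$, $u\in F$. Then, for every Borel subset $E$ of that union,*

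$$\int_E\det(I+L)\exp\Big(-\frac1\sigma\sum_u\psi(z_u)\Big)p(q)\,dq\le\int_{\Psi(E)}p(q)\,dq.\tag{4}$$

*Moreover, $\det(I+L)\ge\det L$. If $M$ is skew-symmetric, then $\det(I+L)\ge\|L\|^2$.*

*Proof* If $\Psi(q)=\Psi(\tilde q)$, then (3) gives

$$\sum_u\big(\psi(z_u)-\psi(\tilde z_u)\big)(z_u-\tilde z_u)\le0.$$

Every term is nonnegative, so $\psi(z_u)=\psi(\tilde z_u)$ for all $u$, and $q=\tilde q$. Hence $\Psi$ is injective.

The map $\Psi$ is piecewise affine, with Jacobian $\det(I+\Delta M_F^{-1})=\det(I+L)$. The change of variables formula and the regularity of $p$ give (4).

Since $L$ is monotone, $(I+L)'(I+L)-(I+L'L)$ is positive semidefinite. Thus $\det(I+L)\ge\prod_i(1+s_i^2)^{1/2}$, where the $s_i$ are the singular values of $L$. The last two assertions follow, because the nonzero singular values of a skew-symmetric matrix come in pairs. ∎

In the theorems below, $M$ is monotone with entries in $[-1,1]$, the vector $q$ has a $\sigma$-regular density $p$, and $K:=R/\sigma\ge1$. We denote by $\mathcal E$ the event that $\mathrm{LCP}(q,M)$ has a solution with $\|z\|_1\le R$.

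## 3 Size of the optimal basis

**Theorem 1** *For every $k\ge1$,*

$$\Pr(\mathcal E,\ |F|=k)\le\left(\frac{3K}{\sqrt k}\right)^k.$$

*Consequently, $\mathbb E\left[|F|^j1_{\mathcal E}\right]\le C_jK^{2j}$ for every $j\ge1$.*

*Proof* Apply Lemma 3 with $\psi(y)=ty$, where $t:=k\sigma/R$. On the event in question, $\sum_u\psi(z_u)\le k\sigma$. By Hadamard's inequality,

$$\det(I+L)\ge\frac{t^k}{\det M_F}\ge\left(\frac t{\sqrt k}\right)^k=\left(\frac{\sqrt k}K\right)^k.$$

The right-hand side of (4) is at most 1, which proves the first bound. That bound is at most $2^{-k}$ for $k\ge36K^2$, which proves the second. ∎

The order $K^2$ cannot be lowered, even in LP.

**Proposition 1** *For every large $n$ there is a program (1) with $m=n$ that has the following property. If $b$ and $c$ are perturbed by independent Laplace noise of scale $\sigma=1/(32\sqrt n)$, and $R=6$, then $\Pr(\mathcal E,\ |F|\ge\kappa K^2)\ge1/2$.*

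*Proof* Let $H$ be a matrix of independent random signs, and let $g,h$ have independent Laplace components of scale 1. Put

$$A=\tfrac12\mathbf 1\mathbf 1'+\tfrac14H,\qquad b=\tfrac12\mathbf 1+\sigma g,\qquad c=\tfrac12\mathbf 1+\sigma h.$$

With probability tending to 1, all components of $b$ and $c$ lie in $[\frac14,\frac34]$ and $\|g\|,\|h\|\le2\sqrt n$. On this event there is an optimal pair, with $x\ne0$ and $\lambda\ne0$. Since each problem has an active constraint, $\|x\|_1,\|\lambda\|_1\le3$. The equality $c'x=b'\lambda$ gives

$$\big|\|x\|_1-\|\lambda\|_1\big|\le\tfrac14\max\{\|x\|,\|\lambda\|\}.\tag{5}$$

The constraints of $P$ and $D$ read

$$(Hx)_i-4\sigma g_i\ge2(1-\|x\|_1),\qquad(H'\lambda)_l-4\sigma h_l\le2(1-\|\lambda\|_1).$$

Fix a set $I$ of rows and a set $J$ of columns, both of size $j\ge1$, and condition on $H_{IJ}$, $g_I$ and $h_J$. These determine the basic pair $(x,\lambda)$ associated with $(I,J)$. We need only consider the case in which this pair exists, is nonnegative and satisfies (5). The left-hand sides of the constraints with $i\notin I$ and $l\notin J$ are then independent, symmetric and atomless.

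Assume that $\|x\|\ge\|\lambda\|$; the other case is symmetric. If $\|\lambda\|_1\ge1$, each dual constraint with $l\notin J$ fails with probability at least $1/2$. If $\|\lambda\|_1<1$, then (5) shows that the primal constraint $i\notin I$ fails whenever $(Hx)_i\le-\|x\|/2$ and $g_i\ge0$. By the Paley–Zygmund inequality, this has probability at least $3/64$.

In both cases the pair is optimal with probability at most $(61/64)^{n-j}$. For a small absolute constant $\alpha>0$,

$$\sum_{j\le\alpha n}\binom nj^2(61/64)^{n-j}\longrightarrow0.$$

Hence $\mathcal E$ occurs and $|F|>2\alpha n$ with probability tending to 1. Some fixed $H$ achieves probability at least $1/2$, and $K=192\sqrt n$. ∎

## 4 Stability of the optimal basis

Let $\operatorname{rad}(\pi)$ be the supremum of those $\varepsilon$ for which every triple within distance $\varepsilon$ of $\pi$ has a unique optimal pair, which is strictly complementary and has the same support as that of $\pi$. Perturbations smaller than $\operatorname{rad}(\pi)$ preserve, in particular, the duality state.

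We first bound the probability of a small slack. A union bound over the constraints would bring in the factor $N$, so we charge small slacks to the support of an auxiliary problem.

**Lemma 4** *For $0<\eta\le\sigma$,*

$$\Pr(\mathcal E,\ w_u<\eta\text{ for some }u\notin F)\le CK^2\eta/\sigma.$$

*Proof* Let $\rho-R$ be a Laplace variable of scale $\sigma$, independent of $q$. Consider the problem in the unknowns $(z,\tau)$ with data

$$\hat q=\begin{pmatrix}q\\\rho\end{pmatrix},\qquad\hat M=\begin{pmatrix}M&\mathbf 1\\-\mathbf 1'&0\end{pmatrix}.$$

The matrix $\hat M$ is monotone, and $\hat q$ has a $\sigma$-regular density. Let $\mathcal H$ be the event that $\min_uq_u\ge-R-\sigma$ and $R<\rho<R+\sigma$.

On $\mathcal H$ the problem is feasible (take $z=0$ and $\tau$ large), hence solvable. Each solution has $\|z\|_1\le\rho$. If $\tau>0$, then $\|z\|_1=\rho$ and $0=q'z+z'Mz+\tau\rho$, so that $\tau\le R+\sigma$. The solution therefore has $\ell_1$-norm at most $4R$. By Theorem 1, its support $\hat F$ satisfies

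$$\mathbb E\big[|\hat F|1_{\mathcal H}\big]\le CK^2.\tag{6}$$

Fix $u$. Let $E_u$ be the set of those $(q,\rho)$ such that $R<\rho<R+\sigma$ and $q$ lies in a cell with $\|z\|_1\le R$, $u\notin F$ and $w_u<\eta$. At such a point, $(z,0)$ is the unique solution of the auxiliary problem, and $\min_vq_v\ge-R$.

A solution with $z_u=0$ remains a solution when $q_u$ increases. This has two consequences. First, two points of $E_u$ on a line parallel to $e_u$ have the same solution, so their distance is less than $\eta$. The sets $E_u-j\eta e_u$, $1\le j\le\sigma/\eta$, are thus pairwise disjoint, and they lie in $\mathcal H$. Second, $u\in\hat F$ at every point of these sets. Otherwise the solution there would be $(z,0)$, whose $u$th slack is $w_u-j\eta<0$.

By regularity,

$$\lfloor\sigma/\eta\rfloor\Pr(E_u)\le3\Pr(\mathcal H,\ u\in\hat F).$$

Sum over $u$ and use (6). Since $\Pr(R<\rho<R+\sigma)>0.3$ and $\rho$ is independent of $q$, the lemma follows. ∎

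**Theorem 2** *Let $q$ and $M$ be given by (2). For every $\delta\in(0,1)$,*

$$\Pr\left(\mathcal E,\ \operatorname{rad}(\pi)<\kappa\,\delta^2\frac R{1+R}K^{-8}\right)\le\delta.$$

*Proof* By Theorem 1 with $j=5$ and Markov's inequality, there is $k_0=CK^2\delta^{-1/5}\ge1$ such that $\Pr(\mathcal E,\ |F|>k_0)\le\delta/4$. By Lemma 4, there is $\eta=\sigma\delta/(CK^2)$ such that, outside a subset of $\mathcal E$ of probability at most $\delta/2$, we have $w_u\ge\eta$ for all $u\notin F$.

Put $h:=\sigma\delta/(37Kk_0^2)$ and apply Lemma 3 with

$$\psi(y):=\frac yK+\frac\sigma{k_0}\min\left\{\frac yh,1\right\}.$$

On $\mathcal E\cap\{|F|\le k_0\}$ we have $\sum_u\psi(z_u)\le2\sigma$, so the integral of $\|L\|^2$ over this event is at most 9. Discarding a further set of probability at most $\delta/4$, we get $\|L\|^2\le36/\delta$. All slopes of $\psi$ are at least $1/K$, and hence

$$\|M_F^{-1}\|\le K\|L\|\le\Lambda:=6K/\sqrt\delta.$$

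Moreover, $z_u\ge h$ for all $u\in F$. Indeed, the rows of $M_F$ have norm at most $\sqrt{k_0}$, so that $\|M_F^{-1}e_u\|^2\ge1/k_0$. If $z_u<h$, we would obtain

$$\|Le_u\|^2\ge\frac\sigma{k_0h}\cdot\frac1K\cdot\frac1{k_0}=\frac{37}\delta,$$

which is impossible.

Now let $(\tilde q,\tilde M)$ come from a triple within distance

$$\varepsilon:=\frac{\kappa\,\delta^2\sigma}{(1+R)K^7}=\kappa\,\delta^2\frac R{1+R}K^{-8}$$

of $\pi$. For $\kappa$ small we have $k_0\varepsilon\le1/(2\Lambda)$, so $\tilde M_F$ is nonsingular and $\|\tilde M_F^{-1}\|\le2\Lambda$. Let $\tilde z_F:=-\tilde M_F^{-1}\tilde q_F$, extended by zeros, and let $\tilde w:=\tilde q+\tilde M\tilde z$. Every component of $\tilde q+\tilde Mz-w$ has absolute value at most $\varepsilon(1+R)$. Therefore

$$\|\tilde z-z\|\le2\Lambda\sqrt{k_0}\,\varepsilon(1+R),\qquad\|\tilde w-w\|_\infty\le5\Lambda k_0\,\varepsilon(1+R).$$

For $\kappa$ small, these quantities are less than $h$ and $\eta$, respectively. Thus $\tilde q$ lies in the cell of the skew-symmetric matrix $\tilde M$ with the same index set $F$. By Lemma 1, $\operatorname{rad}(\pi)\ge\varepsilon$. ∎

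## 5 The self-dual simplex method

Lemke's method [16], with covering vector $\mathbf 1$, follows the solutions of $\mathrm{LCP}(q+\tau\mathbf 1,M)$. If $q\ge0$, it returns $z=0$. Otherwise it starts from $z=0$ and $\tau=-\min_uq_u$, and it ends when $\tau=0$. It pivots each time that a variable and its slack vanish together, and once more at the end. For the data (2), it traces the optimal bases of the program with right-hand side $b-\tau\mathbf 1$ and cost $c+\tau\mathbf 1$. This is Dantzig's self-dual parametric simplex method [10], as explained in [18], and each simplex pivot takes at least one pivot of Lemke's method.

Neither $\tau$ nor $\|z\|_1$ need vary strictly along the path, so we use the parameter $s:=2\|z\|_1-\tau$. Let

$$B:=M+2\,\mathbf 1\mathbf 1'.$$

Then $z$ solves $\mathrm{LCP}(q+\tau\mathbf 1,M)$ if and only if it solves $\mathrm{LCP}(q-s\mathbf 1,B)$, with the same slack. The entries of $B$ lie in $[1,3]$, and

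$$y'By\ge2(\mathbf 1'y)^2\quad\text{for all }y.\tag{7}$$

The problem with matrix $B$ is therefore solvable for every $s$. Looking at an index in the support and at an index minimizing $q_u$, we see that every solution satisfies

$$\|z\|_1\le\max\{s-\min_uq_u,\,0\}\le3\|z\|_1.\tag{8}$$

We call $s$ a *breakpoint* if $z_u=w_u=0$ for some $u$.

**Lemma 5** *For almost every $q$ the following statements hold.*

*(i) For every $s$ the solution $z(s)$ is unique. It is continuous and piecewise affine in $s$, and $\|z(s)\|_1$ is nondecreasing.*

*(ii) There are finitely many breakpoints, and at each of them exactly one index $u$ has $z_u=w_u=0$. If $F$ is the support there and $G:=F\cup\{u\}$, then $B_F$ and $B_G$ are nonsingular, and the support switches between $F$ and $G$.*

*Proof* For each singular $B_G$, fix $y\ne0$ with $y'B_G=0$. By (7), $\mathbf 1'y=0$. We exclude the hyperplane $y'q_G=0$. Then $q_G-s\mathbf 1$ is not in the range of $B_G$ for any $s$. Consequently, $B_G$ is nonsingular whenever $G$ contains the support of a solution and its slack vanishes on $G$.

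By (3), the slacks of two solutions for the same $s$ both vanish on the union of their supports. This gives uniqueness. Continuity follows from uniqueness and (8), and the monotonicity of $\|z(s)\|_1$ follows from (3).

If the support is $F$ and $u\notin F$, then $w_u=\alpha_u+\omega_us$, where

$$\alpha_u=q_u-B_{uF}B_F^{-1}q_F,\qquad\omega_u=B_{uF}B_F^{-1}\mathbf 1-1.$$

We exclude the hyperplanes $\alpha_u=0$, and the hyperplanes $\alpha_u\omega_v=\alpha_v\omega_u$ for $u\neq v$ with $(\omega_u,\omega_v)\ne(0,0)$. Then two such slacks never vanish together, and $w_u=0$ implies $\omega_u\ne0$. Each pair $(F,u)$ therefore gives at most one breakpoint. Near it, the support is $F$ on the side where $\alpha_u+\omega_us>0$, and it is $G$ on the other side. Between breakpoints, $q-s\mathbf 1$ stays in one cell of $B$, where $z(s)$ is affine. ∎

We call $(F,u)$ the *type* of the breakpoint. On the pairs $(q,s)$ we use the measure $d\mu:=p(q)\,dq\,ds$. The window

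$$W_r:=\{(q,s):0\le s-\min_uq_u\le r\}$$

has $\mu(W_r)=r$. Let $F(q,s)$ denote the support of $z(s)$.

**Lemma 6** *For every $j\ge1$, $\displaystyle\int_{W_{4R}}|F(q,s)|^j\,d\mu\le C_jRK^{2j}$.*

*Proof* Fix $k\geq 1$ and $s$. Apply Lemma 3 to the matrix $B$, the random vector $q-s\mathbf 1$ and $\psi(y)=ty$, with $t:=k\sigma/(4R)$. By (8), on $W_{4R}$ we have $\sum_u\psi(z_u)\le k\sigma$, so $\Psi$ maps this window into $W_{4R+k\sigma}$. If $|F|=k$, then $\det B_F\le(3\sqrt k)^k$. Integrating (4) over $s$, we get

$$\mu\big(W_{4R}\cap\{|F(q,s)|=k\}\big)\le(4R+k\sigma)\left(\frac{36K}{\sqrt k}\right)^k.$$

We use this bound for $k\ge(72K)^2$, and the equality $\mu(W_{4R})=4R$ for the smaller values of $k$. ∎

The next inequality bounds the speed at which a slack approaches zero. No condition number appears in it.

**Lemma 7** *Let $u\notin F$ and $G=F\cup\{u\}$, with $B_F$ and $B_G$ nonsingular. Then $\omega:=B_{uF}B_F^{-1}\mathbf 1-1$ satisfies*

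$$|\omega|\det B_F\le\sqrt{2\det B_F\det B_G}.$$

*Proof* Let $\zeta:=B_F^{-1}\mathbf 1$, extended by $\zeta_u=0$, and let $\xi:=B_G^{-1}\mathbf 1$. By (7),

$$\mathbf 1'\zeta=\zeta'B_G\zeta\ge2(\mathbf 1'\zeta)^2,$$

so that $\zeta'B_G\zeta\le1/2$. In the same way, $\xi'B_G\xi\le1/2$. Since $y\mapsto(y'B_Gy)^{1/2}$ is a seminorm, $(\zeta-\xi)'B_G(\zeta-\xi)\le2$. On the other hand, $B_G(\zeta-\xi)=\omega e_u$, and so

$$(\zeta-\xi)'B_G(\zeta-\xi)=\omega^2(B_G^{-1})_{uu}=\omega^2\,\frac{\det B_F}{\det B_G}.\qquad∎$$

**Theorem 3** *Run Lemke's method on $\mathrm{LCP}(q,M)$, and interrupt it if $\|z\|_1$ exceeds $R$. Then the following statements hold.*

*(i) Almost surely, the method returns the exact solution if $\mathcal E$ occurs, and it is interrupted otherwise.*

*(ii) The expected number of pivots is at most $CK^4$.*

*(iii) The method can be implemented so that, in expectation, it reads at most $CNK^4$ entries of $M$ and performs at most $CNK^6$ arithmetic operations.*

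The interruption plays no role on $\mathcal E$, so $R$ need not be known in order to obtain these bounds on that event.

*Proof* (i) We may assume that $\min_uq_u<0$. A solution $z^*$ of $\mathrm{LCP}(q,M)$ equals $z(s^*)$ for $s^*=2\|z^*\|_1$. If $\|z^*\|_1\le R$, then Lemma 5(i) shows that $\tau$ reaches 0 before the norm exceeds $R$. If there is no such solution, the norm eventually exceeds $R$ by (8).

(ii) By (8), all the breakpoints visited lie in $W_{3R}$. We shall prove that

$$S_j:=\mathbb E\sum_{\text{breakpoints in }W_{3R}}|G|^j\le CK^{4+2j},\qquad j=0,1.\tag{9}$$

Fix a type $(F,u)$ with $B_F$ and $B_G$ nonsingular. The pairs $(q,s)$ at which a breakpoint of this type occurs are parametrized by $(s,z_F,q_{G^c})$ through

$$q_G=s\mathbf 1-B_{GF}z_F,\qquad z_F>0,\qquad q_v>s-B_{vF}z_F\ \ (v\notin G).$$

Define

$$\nu(F,u):=\int p(q)\,ds\,dz_F\,dq_{G^c},$$

where the integral extends over those parameters for which $(q,s)\in W_{3R}$. The affine map $(s,z_F,q_{G^c})\mapsto q$ has absolute Jacobian $|\omega|\det B_F$. Hence a breakpoint of this type occurs in $W_{3R}$ with probability $|\omega|\det B_F\,\nu(F,u)$. Lemma 7 and the Cauchy–Schwarz inequality give

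$$S_j\le\sqrt2\,\Big(\sum_{F,u}\det B_F\;\nu(F,u)\Big)^{1/2}\Big(\sum_{F,u}|G|^{2j}\det B_G\;\nu(F,u)\Big)^{1/2}.\tag{10}$$

We estimate each of the two sums by moving the data away from the breakpoint in a suitable way.

For the first sum, fix $u$ and put $\tilde q:=q-he_u$, with $0<h<\sigma$. The map $(s,z_F,q_{G^c},h)\mapsto(\tilde q,s)$ has absolute Jacobian $\det B_F$, and its image lies in $W_{4R}$. Consider the problem obtained by deleting the index $u$. Its data are unchanged and lie in its cell with index set $F$. By Lemma 1, the images corresponding to different sets $F$ are disjoint.

Moreover, $u\in F(\tilde q,s)$ on these images. Otherwise the solution at $(\tilde q,s)$ would solve the reduced problem and so coincide with $z$, whose $u$th slack is $-h<0$. Since $p(q)\le3p(\tilde q)$, we obtain

$$\sigma\sum_F\det B_F\;\nu(F,u)\le3\,\mu\big(W_{4R}\cap\{u\in F(q,s)\}\big).$$

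Summing over $u$ and using Lemma 6,

$$\sum_{F,u}\det B_F\;\nu(F,u)\le\frac3\sigma\int_{W_{4R}}|F(q,s)|\,d\mu\le CK^3.\tag{11}$$

For the second sum, fix $(F,u)$ and let $0<h<\sigma/(3|G|)$. Put

$$\tilde z:=z+he_u,\qquad\tilde q_G:=s\mathbf 1-B_G\tilde z_G,\qquad\tilde q_{G^c}:=q_{G^c}.$$

The entries of $B$ are positive, so the slacks outside $G$ increase. Thus $\tilde z$ is the solution at $(\tilde q,s)$, and its support is $G$. We also have $\tilde q\le q$ and $\|\tilde q-q\|_1\le\sigma$, so that $(\tilde q,s)\in W_{4R}$ and $p(q)\le3p(\tilde q)$. The map $(s,z_F,q_{G^c},h)\mapsto(\tilde q,s)$ now has absolute Jacobian $\det B_G$. Therefore

$$\frac\sigma{3|G|}\det B_G\;\nu(F,u)\le3\,\mu\big(W_{4R}\cap\{F(q,s)=G\}\big).$$

Each $G$ arises from at most $|G|$ types. By Lemma 6,

$$\sum_{F,u}|G|^{2j}\det B_G\;\nu(F,u)\le\frac9\sigma\int_{W_{4R}}|F(q,s)|^{2+2j}\,d\mu\le CK^{5+4j}.\tag{12}$$

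Inequalities (10), (11) and (12) prove (9). The number of pivots is at most one more than the number of breakpoints visited, so (ii) is the case $j=0$.

(iii) We store the columns of $B$ indexed by the current support, together with the inverse of the corresponding principal submatrix. At a breakpoint, at most one new column is read, and the inverse is updated in $O(|G|^2)$ operations. Computing the new direction and performing the ratio test take $O(N|G|)$ operations. The claim follows from (9) with $j=0$ and $j=1$. ∎

Each pivot changes the support by one index. By Proposition 1, the exponent 4 in Theorem 3(ii) cannot be replaced by a number smaller than 2. We do not know its optimal value, nor that of the exponent 8 in Theorem 2.

## 6 Primal-dual stable parameters

The noise can also be introduced by the algorithm. By an *$\varepsilon$-perturbation* of $(b,c)$ we mean the random perturbation of Lemma 2(ii), which never changes a coefficient by more than $\varepsilon$. The norm estimate in the next proof is of the kind obtained in [19].

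**Corollary 1** *Let all the coefficients of $\pi$ lie in $[-1,1]$. Suppose that $P$ and $D$ remain consistent under all perturbations of size at most $\varrho\le1$, and let $0<\varepsilon\le\varrho/2$. After an $\varepsilon$-perturbation, the self-dual method almost surely returns an exact optimal pair of the perturbed program. The expected size of its support is $O(K^2)$ and the expected number of pivots is $O(K^4)$, where $K=20\log(2N)/(\varepsilon\varrho^2)$.*

*Proof* Let $b,c$ denote the perturbed vectors. Subtract $\varrho$ from all entries of $A$ and add it to all entries of the nominal right-hand side. Consistency of the resulting problem gives $\bar x\ge0$ with

$$A\bar x-b\ge\tfrac\varrho2(1+\|\bar x\|_1)\mathbf 1.$$

Symmetrically, there is $\bar\lambda\ge0$ with $c-A'\bar\lambda\ge\frac\varrho2(1+\|\bar\lambda\|_1)\mathbf 1$. Hence there is an optimal pair $(x,\lambda)$, with value $v$, say. Multiplying these inequalities by $\lambda$ and $x$, we get

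$$\tfrac\varrho2(1+\|\bar x\|_1)\|\lambda\|_1\le2\|\bar x\|_1-v,\qquad\tfrac\varrho2(1+\|\bar\lambda\|_1)\|x\|_1\le v+2\|\bar\lambda\|_1.$$

If $v\ge0$, then $\|\lambda\|_1\le4/\varrho$. Thus $v=b'\lambda\le8/\varrho$ and $\|x\|_1\le16/\varrho^2$. The case $v\le0$ is symmetric. So $\mathcal E$ always occurs with $R=20/\varrho^2$, and Theorems 1 and 3 apply. ∎

Matrix games require no stability assumption.

**Corollary 2** *Let $H\in[-1,1]^{m\times n}$ and $0<\varepsilon\le1$. One run of the self-dual method on a randomly perturbed program almost surely yields mixed strategies $\hat x,\hat\lambda$ such that*

$$\max_l(H'\hat\lambda)_l-\min_i(H\hat x)_i\le\varepsilon.$$

*The expected number of pivots is $O(\varepsilon^{-4}\log^4N)$.*

*Proof* Take $A:=(H+2\,\mathbf 1\mathbf 1')/3$, and let $(b,c)$ be an $\eta$-perturbation of $(\mathbf 1,\mathbf 1)$, with $\eta:=\varepsilon/15$. The entries of $A$ lie in $[\frac13,1]$. An optimal pair therefore exists, and both of its parts are nonzero, with $\ell_1$-norm at most $3(1+\eta)$. Thus Theorem 3 applies with $R=7$.

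Let $\hat x:=x/\|x\|_1$ and $\hat\lambda:=\lambda/\|\lambda\|_1$. Feasibility and the equality $c'x=b'\lambda$ give

$$\max_l(A'\hat\lambda)_l\le\frac{1+\eta}{\|\lambda\|_1}\le\left(\frac{1+\eta}{1-\eta}\right)^2\frac{1-\eta}{\|x\|_1}\le(1+5\eta)\min_i(A\hat x)_i.$$

The gap is at most $5\eta$ for $A$, and hence at most $\varepsilon$ for $H$. ∎

Finally, we return to the setting of [13]. There the primal problem is to minimize $c'x$ over $x\in\mathbb R^n$ subject to $a_t'x\ge b_t$, $t\in T$, where $T$ is a compact Hausdorff space and $a,b$ are continuous. The dual problem is consistent if and only if $c$ is a finite nonnegative combination of the vectors $a_t$.

**Corollary 3** *Let all the coefficients of such a problem lie in $[-1,1]$. Suppose that its duality state is preserved by all continuous perturbations of size at most a given $\varrho\le1$. Let $T_0\subset T$ be a finite set such that every $(a_t,b_t)$ lies within $\varrho/4$, in the maximum norm, of a vector indexed by $T_0$. Then two runs of the self-dual method almost surely determine the duality state, with $O\big(\varrho^{-4}\log^4(n+|T_0|)\big)$ pivots in expectation.*

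*Proof* By [13, Theorems 1 and 2], a stable parameter has either both problems bounded, or one inconsistent and the other unbounded. It therefore suffices to decide the consistency of each problem. Define

$$\gamma_P:=\inf_\lambda\max\Big\{\Big\|\sum_t\lambda_ta_t\Big\|_\infty,\ -\sum_t\lambda_tb_t\Big\},\qquad\gamma_D:=\inf_{(\lambda,\theta)}\Big\|\sum_t\lambda_ta_t-\theta c\Big\|_\infty,$$

where $\lambda$ in the first infimum, and $(\lambda,\theta)$ in the second, range over finitely supported probability vectors.

If the primal problem is inconsistent, its stability implies that $(0_n,1)$ lies in the convex cone generated by the vectors $(a_t,b_t)$ [13, Lemma 2(ii)]. Then $\gamma_P=0$. Conversely, suppose that $\lambda$ witnesses $\gamma_P<\varrho$. Subtracting $\sum_t\lambda_ta_t$ from every $a_t$ and adding $\varrho$ to every $b_t$ produces an inconsistent problem. Hence $\gamma_P\ge\varrho$ when the primal problem is consistent.

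If the dual problem is consistent, then $\gamma_D=0$. Conversely, if $\gamma_D<\varrho$, we can choose $(\lambda,\theta)$ with $\theta>0$ such that $r:=\sum_t\lambda_ta_t-\theta c$ satisfies $\|r\|_\infty<\varrho$. Replacing each $a_t$ by $a_t-r$, and $c$ by $c+r$, makes the dual problem consistent. Hence $\gamma_D\ge\varrho$ when it is inconsistent.

Restricting $\lambda$ to $T_0$ increases each of the two numbers by at most $\varrho/4$. It also turns each of them into the value of a matrix game with entries in $[-1,1]$, at most $|T_0|+1$ rows and at most $2n+1$ columns. Corollary 2, with $\varepsilon=\varrho/2$, distinguishes a value of at most $\varrho/4$ from a value of at least $\varrho$. ∎

## References

1. Adler, I., Megiddo, N.: A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. J. ACM **32**, 871–895 (1985)
2. Althöfer, I.: On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl. **199**, 339–355 (1994)
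3. Anagnostides, I., Sandholm, T.: Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636 (2024)
4. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. Preprint (2025)
5. Bach, E., Huiberts, S.: Optimal smoothed analysis of the simplex method. In: Proc. 66th IEEE Symposium on Foundations of Computer Science (2025)
6. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
7. Cánovas, M.J., López, M.A., Parra, J., Toledo, F.J.: Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems. Math. Program. **103**, 95–126 (2005)
8. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
9. Dadush, D., Huiberts, S.: A friendly smoothed analysis of the simplex method. In: Proc. 50th ACM Symposium on Theory of Computing, pp. 390–403 (2018)
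10. Dantzig, G.B.: Linear Programming and Extensions. Princeton University Press, Princeton (1963)
11. Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)
12. Friedlander, M.P.: Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584 (2026)
13. Goberna, M.A., Todorov, M.I.: Primal-dual stability in continuous linear optimization. Math. Program. **116**, 129–146 (2009)
14. Grigoriadis, M.D., Khachiyan, L.G.: A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett. **18**, 53–58 (1995)
15. Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: Proc. 38th ACM Symposium on Theory of Computing, pp. 51–60 (2006)
16. Lemke, C.E.: Bimatrix equilibrium points and mathematical programming. Management Sci. **11**, 681–689 (1965)
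17. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: Proc. 26th ACM Symposium on Theory of Computing, pp. 734–740 (1994)
18. Lustig, I.J.: The equivalence of Dantzig's self-dual parametric algorithm for linear programs to Lemke's algorithm for linear complementarity problems applied to linear programs. Technical Report SOL 87-4, Stanford University (1987)
19. Renegar, J.: Some perturbation theory for linear programming. Math. Program. **65**, 73–91 (1994)
20. Smale, S.: On the average number of steps of the simplex method of linear programming. Math. Program. **27**, 241–262 (1983)
21. Spielman, D.A., Teng, S.-H.: Smoothed analysis of termination of linear programming algorithms. Math. Program. **97**, 375–404 (2003)
22. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
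23. Tsirelson, B.S.: A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II. Theory Probab. Appl. **30**, 820–828 (1985)
24. Vitale, R.A.: The Wills functional and Gaussian processes. Ann. Probab. **24**, 2172–2178 (1996)
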